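\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{pattern}{Algorithmic Pattern}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sign}{sign}

\title{An exact penalty method with a change of time for autonomous optimal control problems with nonsmooth nonconvex
state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study successive convexification for autonomous control-affine problems with a convex compact control set, DC
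(difference-of-convex) data and a pure state constraint. When time is kept fixed, a corner of the constraint can stop
such methods. A planar linear-quadratic problem with one wedge-shaped obstacle has a curve of strict local minimisers
in $W^{1, \infty}$ along which the cost varies, and each of them is a fixed point of the DC algorithm with a large
$L_{\infty}$ penalty. We therefore add a change of time to the convex subproblem. Without differentiability
assumptions, either the penalty parameter of the new method stays bounded and every limit point is a feasible normal
extremal with constant Hamiltonian, or some limit point is an abnormal extremal. The first case holds if the terminal
state is free, the initial state is strictly feasible and an inward pointing condition is satisfied. The infeasibility
and the optimality gap of the subproblem then fall below $\varepsilon$, up to the solver tolerance, within
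$O(1/\varepsilon)$ subproblems. For feasible trajectories that meet the nonsmoothness of the data transversally, being a
normal extremal is equivalent to a first order condition in the uniform norm that is strictly stronger than
d-stationarity.
\end{abstract}

\section{Introduction}

Nonconvex state constraints with corners are common in applications of optimal control: polygonal obstacles and
piecewise linear speed limits are two examples. Such constraints are described by differences of convex functions. This
suggests linearising the concave parts along the current trajectory and solving the resulting convex problem, as in the
DC algorithm (DCA) \cite{LeThiPhamDinh} and the convex-concave procedure \cite{LippBoyd}.

The convergence theory of numerical methods for state constrained problems mostly concerns smooth constraints. This is
so for the methods of Mayne and Polak \cite{MaynePolak} and of Pytlak and Vinter \cite{PytlakVinter}. Bonalli et al.\
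\cite{Bonalli} proved convergence of sequential convex programming to Pontryagin extremals, with inequality state
constraints replaced by a smooth penalty. Elango et al.\ \cite{Elango} proved convergence for a discretised problem
with continuously differentiable data.

An exact penalty DCA for nonsmooth problems in continuous time was proposed by Dolgopolik \cite{Dolgopolik}. His
Theorem~4 shows that strong limit points, if they exist, are approximately critical. It assumes that the penalty
parameter is bounded and that the dynamics and the concave parts of the state constraints are differentiable. Two
problems are left open in that paper: to find conditions under which the penalty parameter is bounded, and to reach
d-stationary rather than critical points. The latter can be done in finite dimensions
\cite{PangRazaviyaynAlvarado,FengYuan,LeThiHuynhPhamDinh}.

The purpose of this paper is to show that both problems meet the same obstruction, and to remove it. If a trajectory
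passes a corner at time $\tau$, the linearised constraint keeps the next trajectory behind one face before $\tau$ and
behind the other face after $\tau$. This can freeze the time of passage. We consider autonomous control-affine systems
with a convex compact control set, a fixed initial state, affine terminal constraints and DC data, and prove the
following.
\begin{enumerate}
\item Convexification in fixed time fails on a planar linear-quadratic problem with one corner
(Theorem~\ref{thrm:Jamming}). It stops at a continuum of trajectories whose cost can be decreased to first order. All of
them are d-stationary, so the remedy suggested in \cite{Dolgopolik} does not exclude them. It also stops at infeasible
trajectories for all large penalty parameters, although the inward pointing condition holds.

\item A method that solves one convex subproblem per iteration, with the speed of the clock as an extra variable, has
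neither defect on that problem. In general, if its penalty parameter is bounded, all limit points are feasible and
satisfy a normal maximum principle \emph{with constant Hamiltonian}. Otherwise some limit point is an abnormal extremal
(Theorem~\ref{thrm:Convergence}). Limit points always exist, and no differentiability is assumed.

\item The penalty parameter is bounded under an inward pointing condition, provided that the terminal state is free and
the initial state is strictly feasible (Theorem~\ref{thrm:Bounded}).

\item For feasible trajectories that are transversal in the sense of Definition~\ref{def:Transversal}, this maximum
principle is \emph{equivalent} to the absence of first order descent in the uniform norm among $L^1$-close controls
(Theorem~\ref{thrm:Sufficiency} and Corollary~\ref{crlr:Equivalence}). For them, the change of time is the only missing
first order variation. All feasible trajectories of the train problem solved numerically in \cite{Dolgopolik} are
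transversal.
\end{enumerate}

Changes of time are a classical tool. Dubovitskii and Milyutin \cite{DubovitskiiMilyutin} used them to prove the maximum
principle, and the role of conditions on the Hamiltonian in avoiding degenerate multipliers is known from Arutyunov and
Aseev \cite{ArutyunovAseev}. In computations they serve to locate switchings of the control \cite{LeeTeo}, to handle a
free final time \cite{Elango}, and to optimise the times spent in a prescribed sequence of convex sets \cite{Marcucci}.
A related failure of fixed time grids, caused by discontinuous dynamics, was found by Stewart and Anitescu
\cite{StewartAnitescu}. Our bound on the penalty parameter adapts the idea of pushing a trajectory inward and delaying
the rest of it, which goes back to Soner \cite{Soner} and was used for nonsmooth sets by Bettiol et al.\
\cite{BettiolFrankowskaVinter}. What is new here is the convergence theory for arbitrary DC state constraints, with no
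prescribed sequence of arcs, together with the proof that convexification in fixed time cannot provide it.

Section~\ref{sect:Problem} states the problem. Section~\ref{sect:OptCond} compares optimality conditions and contains
the counterexample. The method is described in Section~\ref{sect:Method} and shown to be well defined in
Section~\ref{sect:Correctness}. Its convergence is analysed in Section~\ref{sect:Convergence}, and
Section~\ref{sect:Examples} applies the results to three examples.

\section{Problem formulation}
\label{sect:Problem}

We write $|\cdot|$ for the Euclidean norm and the corresponding operator norm, $\| \cdot \|_s$ for the norm of
$L^s[0, T]$, $\| \mu \|$ for the mass of a nonnegative Borel measure $\mu$ on $[0, T]$, and $\partial$ for the convex
subdifferential. Consider the problem
\begin{equation} \tag{$\mathcal{P}$}
\begin{split}
  \text{minimise} \enspace &f(x(T))
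  \\
  \text{subject to} \enspace &\dot{x}(t) = F(x(t)) u(t), \quad u(t) \in U \quad \text{for a.e. } t \in [0, T],
  \quad x(0) = x^0,
  \\
  &A x(T) = b, \quad \Xi(x(t)) \le 0 \quad \text{for all } t \in [0, T],
\end{split}
\end{equation}
where $x(t) \in \mathbb{R}^n$, $u(t) \in \mathbb{R}^m$, and $F(x)$ is an $n \times m$ matrix. The next assumption is in
force throughout the paper.

\begin{assumption} \label{assumpt:Data}
The set $U \subset \mathbb{R}^m_+$ is nonempty, convex and compact. The matrix $A$ has size $\ell \times n$ and rank
$\ell$, where $\ell = 0$ means that the terminal state is free. Decompositions $f = g - h$, $\Xi = p - q$ and
$F = G - H$ are given, in which $g, h, p, q$ and all entries of $G$ and $H$ are convex and Lipschitz continuous on
$\mathbb{R}^n$. The map $F$ is bounded.
\end{assumption}

\begin{remark} \label{rmrk:Reductions}
A drift corresponds to a constant component of $u$, after which the inclusion $U \subset \mathbb{R}^m_+$ is achieved by
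a shift. Running costs and time can be adjoined as state variables, and several state constraints can be replaced by
their maximum. The relaxation of a system $\dot{x} = F(x) \phi(v)$, with continuous $\phi$ and $v$ in a compact set
$\Omega$, has the above form with $U = \co \phi(\Omega)$. If all trajectories stay in a ball, the global bounds can be
arranged by changing the data outside it. Mixed constraints and merely measurable dependence on time, both allowed in
\cite{Dolgopolik}, are not covered.
\end{remark}

For $u \in U$ the components $G_i(x, u)$ and $H_i(x, u)$ of $G(x) u$ and $H(x) u$ are convex in $x$. Put
\[
  Df = \partial g - \partial h, \quad D\Xi = \partial p - \partial q, \quad D_i = \partial_x G_i - \partial_x H_i.
\]
Fix $L \ge 1$ that bounds $|u|$, $|F(x)|$ and $|F(x) u|$, and is a Lipschitz constant of $f, g, h, \Xi, p, q, F$,
$F(\cdot) u$, $G_i(\cdot, u)$ and $H_i(\cdot, u)$, for all $u \in U$.

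A \emph{process} is a pair $(x, u)$ with measurable $u$ that satisfies the first line of constraints. It is
\emph{feasible} if it satisfies the second line as well. Convergence of processes means uniform convergence of
trajectories and weak$^*$ convergence of controls. Since $U$ is convex and compact and the system is linear in $u$,
every sequence of processes has a subsequence converging to a process. In particular, the set $\mathcal{R}$ of all
points visited by processes is compact, and $f(x(T))$ has a finite minimum $f_*$ over all processes. We use the penalty
function
\[
  \Phi_c(x) = f(x(T)) + c \varphi(x), \quad
  \varphi(x) = \max\Big\{ 0, \max_{t \in [0, T]} \Xi(x(t)) \Big\} + |A x(T) - b|.
\]

\section{Optimality conditions}
\label{sect:OptCond}

\subsection{Extremals and uniform stationarity}

We start with a DC form of the state constrained maximum principle (cf.\ \cite{Vinter}, Chapter~9). It is phrased so
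that it also makes sense for infeasible processes.

\begin{definition} \label{def:Extremal}
A process $(x, u)$ is an \emph{extremal} if there are $\lambda \ge 0$, $\beta \in \mathbb{R}^{\ell}$ and a finite
measure $\mu \ge 0$, not all zero, and functions $\alpha^{\pm} \in L^{\infty}([0, T]; \mathbb{R}^n_+)$, such that the
following conditions hold with $\psi = \alpha^+ - \alpha^-$.
\begin{enumerate}
\item The measure $\mu$ is concentrated on the set where $\Xi(x(t)) = \max\{ 0, \max_s \Xi(x(s)) \}$.

\item There are $\zeta \in Df(x(T))$ and Borel functions $\gamma$ and $a$, with $\gamma(t) \in D\Xi(x(t))$ $\mu$-a.e.\
and $a \in \sum_i \big( \alpha_i^+ D_i(x, u) - \alpha_i^- D_i(x, u) \big)$ a.e., such that
\[
  \psi(t) = - \lambda \zeta - A^{\top} \beta - \int_{(t, T]} \gamma \, d\mu + \int_t^T a \, ds
  \quad \text{for a.e. } t.
\]

\item For a.e.\ $t$ one has
$\langle \psi(t), F(x(t)) u(t) \rangle = \max_{v \in U} \langle \psi(t), F(x(t)) v \rangle$.

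\item This maximum is a.e.\ equal to a constant $\mathcal{H}$.
\end{enumerate}
The extremal is \emph{normal} if one can take $\lambda > 0$, and \emph{abnormal} if one can take $\lambda = 0$.
\end{definition}

Wherever $G$ and $H$ are differentiable at $x(t)$, the vector $a(t)$ is the usual gradient of
$\langle \psi(t), F(\cdot) u(t) \rangle$ at $x(t)$. By Fubini's theorem, the adjoint equation is equivalent to the
identity
\begin{equation} \label{eq:WeakAdjoint}
  \int_0^T \langle \psi, \dot{\xi} \rangle \, dt + \langle \lambda \zeta + A^{\top} \beta, \xi(T) \rangle
  + \int \langle \gamma, \xi \rangle \, d\mu = \int_0^T \langle a, \xi \rangle \, dt
\end{equation}
for all Lipschitz continuous $\xi$ with $\xi(0) = 0$.

\begin{definition} \label{def:Stationary}
A feasible process $(x_*, u_*)$ is \emph{uniformly stationary} if there is $c > 0$ with the following property: for
every $\varepsilon > 0$, all processes $(x, u)$ with sufficiently small $\| u - u_* \|_1$ satisfy
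\[
  \Phi_c(x) \ge \Phi_c(x_*) - \varepsilon \| x - x_* \|_{\infty}.
\]
\end{definition}

This notion does not depend on the DC decompositions. Gr\"onwall's inequality gives
$\| x - x_* \|_{\infty} \le L e^{LT} \| u - u_* \|_1$. Hence a uniformly stationary process is \emph{d-stationary}: the
lower directional derivative of $\Phi_c$ at $u_*$ is nonnegative in every direction $u - u_*$.

\begin{definition} \label{def:Transversal}
A feasible process $(x_*, u_*)$ is \emph{transversal} if
\begin{enumerate}
\item $h$ is differentiable at $x_*(T)$, and $G$ and $H$ are differentiable at $x_*(t)$ for a.e.\ $t$;

\item $q$ is differentiable at $x_*(t)$ whenever $\Xi(x_*(t)) = 0$, except at finitely many \emph{corner times}
$t_j \in (0, T)$;

\item at each corner time $\partial q(x_*(t_j))$ is a segment $[z_j^-, z_j^+]$, and
\[
  \liminf_{t \to t_j} \frac{\langle z_j^+ - z_j^-, x_*(t) - x_*(t_j) \rangle}{t - t_j} > 0.
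\]
\end{enumerate}
\end{definition}

No smoothness of $g$ and $p$ is required, and the trajectory may have boundary arcs.

\begin{theorem} \label{thrm:Sufficiency}
Every transversal normal extremal $(x_*, u_*)$ is uniformly stationary.
\end{theorem}

\begin{proof}
Scale the multipliers so that $\lambda = 1$, and let $c > \max\{ |\beta|, \| \mu \| \}$. Take a sequence of processes
$(x, u)$, whose index we omit, with $\| u - u_* \|_1 \to 0$ and $\rho := \| x - x_* \|_{\infty} > 0$. Then $\rho \to 0$,
and we must show that $\Phi_c(x) \ge \Phi_c(x_*) - o(\rho)$.

\textbf{Part 1. Synchronisation at the corners.} By transversality there is a constant $C$ such that, for small $\rho$,
the function $\langle z_j^+ - z_j^-, x(\cdot) - x_*(t_j) \rangle$ has opposite signs at $t_j \pm C \rho$. It therefore
vanishes at some $t_j'$ with $|t_j' - t_j| \le C \rho$. Let $\theta$ be the piecewise affine interpolant of
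$\theta(0) = 0$, $\theta(t_j) = t_j'$, $\theta(T) = T$, so that $\| \dot{\theta} - 1 \|_{\infty} = O(\rho)$. Put
\[
  y = x \circ \theta, \quad w = \dot{\theta} \, (u \circ \theta), \quad \xi = y - x_*.
\]
Then $\dot{y} = F(y) w$, $y(T) = x(T)$, $\| \xi \|_{\infty} = O(\rho)$ and $\xi(t_j) \perp z_j^+ - z_j^-$. The maps
$v \mapsto \dot{\theta} \, (v \circ \theta)$ are isometries of $L^1$. They converge pointwise to the identity on
continuous functions, and hence on all of $L^1$. Consequently $\| w - u_* \|_1 \to 0$.

\textbf{Part 2. The adjoint identity.} Write
\[
  \dot{\xi} = F(x_*)(w - u_*) + (F(y) - F(x_*)) u_* + (F(y) - F(x_*))(w - u_*),
\]
multiply by $\psi$ and integrate. Since $w / \dot{\theta} \in U$, the first term contributes at most
$\mathcal{H} \int_0^T (\dot{\theta} - 1) \, dt = 0$. The second contributes
$\int_0^T \langle a, \xi \rangle \, dt + o(\rho)$, by differentiability and dominated convergence. The third
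contributes $O(\rho) \| w - u_* \|_1 = o(\rho)$. Comparing with \eqref{eq:WeakAdjoint} we get
\begin{equation} \label{eq:LagrangeIneq}
  \langle \zeta, \xi(T) \rangle + \langle \beta, A x(T) - b \rangle + \int \langle \gamma, \xi \rangle \, d\mu
  \ge - o(\rho).
\end{equation}

\textbf{Part 3. Return to the data.} As $g$ is convex and $h$ is differentiable at $x_*(T)$, we have
$\langle \zeta, \xi(T) \rangle \le f(x(T)) - f(x_*(T)) + o(\rho)$. Fix $t$ with $\Xi(x_*(t)) = 0$. Then
\[
  q(y(t)) - q(x_*(t)) = \max_{z \in \partial q(x_*(t))} \langle z, \xi(t) \rangle + o(\rho),
\]
and $\langle z, \xi(t) \rangle$ does not depend on $z \in \partial q(x_*(t))$. At the corner times this is due to
Part~1. With the convexity of $p$ we obtain $\langle \gamma(t), \xi(t) \rangle \le \Xi(y(t)) + o(\rho)$ for $\mu$-a.e.\
$t$, and the remainder is $O(\rho)$ uniformly in $t$. By dominated convergence and \eqref{eq:LagrangeIneq},
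\[
  f(x(T)) + |\beta| \, |A x(T) - b| + \int \Xi(y) \, d\mu \ge f(x_*(T)) - o(\rho).
\]
The curves $y$ and $x$ have the same image, so the left-hand side does not exceed $\Phi_c(x)$.
\end{proof}

\begin{remark}
If there are no corner times, then $\theta$ is the identity and the constancy of the Hamiltonian is not used. This is
why the effect described next is invisible when the data are smooth.
\end{remark}

\subsection{Failure of convexification in fixed time}

Let $v = (3, -3)$ and consider the problem of tracking the velocity $v$ while avoiding a wedge:
\begin{equation} \tag{$\mathcal{W}$}
\begin{split}
  &\text{minimise} \enspace J(x) = \int_0^1 |u - v|^2 \, dt
  \quad \text{subject to} \quad \dot{x} = u, \quad |u| \le 30, \quad x(0) = (-1, -1),
  \\
  &\Xi(x(t)) = - x_2(t) - 2 |x_1(t)| \le 0 \quad \text{for all } t \in [0, 1].
\end{split}
\end{equation}
Here $p = 0$, $q(x) = x_2 + 2|x_1|$ and $\Phi_c = J + c \varphi$. Say that a trajectory \emph{crosses at} $\tau$ if its
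first coordinate is negative on $[0, \tau)$ and positive on $(\tau, 1]$. At such a trajectory, the method of
\cite{Dolgopolik} with the $L_{\infty}$ penalty term for the state constraint (Remark~4 there) minimises
\[
  Q_c^{\tau}(x) = J(x) + c \max\Big\{ 0, \esssup_t \big( - x_2(t) - 2 \sign(t - \tau) x_1(t) \big) \Big\}
\]
over all processes. For $\tau \in [1/20, 1]$ let $x^{\tau}$ be the trajectory with $u = (1, 1) / \tau$ on $[0, \tau)$
and $u = v$ afterwards. It is feasible and passes the apex of the wedge at time $\tau$.

\begin{theorem} \label{thrm:Jamming}
Let $c \ge 350$. Statements 1--3 hold for every $\tau \in [1/20, 1)$.
\begin{enumerate}
\item $J(x^{\tau}) = 2/\tau + 18 \tau$. The trajectory $x^{1/3}$ is globally optimal, and $x^{\tau}$ is not uniformly
stationary if $\tau \ne 1/3$.

\item $x^{\tau}$ is the unique minimiser of $Q_c^{\tau}$. Thus, with exact subproblem solutions and no line search, the
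method of \cite{Dolgopolik} goes from any initial guess crossing at $\tau$ to $x^{\tau}$ in one step, and stays there.

\item $x^{\tau}$ is a strict local minimiser of $\Phi_c$ in the norm of $W^{1, \infty}$. Hence it is d-stationary, and
it minimises every convex majorant of $\Phi_c$ that agrees with $\Phi_c$ at $x^{\tau}$.

\item For every $\delta \in (0, 1/3]$ there is a process with $\varphi = \delta$, independent of $c$, that crosses at
some time $\tau'$ and is the unique minimiser of $Q_c^{\tau'}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} The formula for $J(x^{\tau})$ is immediate, and $J(x^{1/3}) = 12$. Let $x$ be feasible. If
$x_1(t) = 0$ for some $t$, then $x_2(t) \ge 0$, and Jensen's inequality gives
$J(x) \ge |x(t) - x(0) - t v|^2 / t \ge 2/t + 18 t \ge 12$. Otherwise $x_2(1) \ge 2 x_1(1)$, and
$J(x) \ge |x(1) - (2, -4)|^2 \ge 64/5$. So $x^{1/3}$ is optimal. The curve $\tau \mapsto x^{\tau}$ is Lipschitz
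continuous in $W^{1, 1}$, and $dJ(x^{\tau}) / d\tau \ne 0$ for $\tau \ne 1/3$. This rules out uniform stationarity.

\textbf{Part 2.} Let $x = x^{\tau} + \xi$ be the trajectory of a process, $\eta = \xi(\tau) = x(\tau)$, and
$c_{\tau} = 2/\tau + 6 \le c$. Since $|2/\tau - 6| \le c_{\tau} - 4$,
\begin{equation} \label{eq:CostExpansion}
\begin{split}
  J(x) - J(x^{\tau}) &= (2/\tau - 6) \eta_1 + c_{\tau} \eta_2 + \| \dot{\xi} \|_2^2
  \\
  &\ge - c_{\tau} (|\eta_1| - \eta_2) + 4 |\eta_1| + \| \dot{\xi} \|_2^2.
\end{split}
\end{equation}
Letting $t \to \tau$ from both sides, we see that the essential supremum in $Q_c^{\tau}(x)$ is at least
$2|\eta_1| - \eta_2$. Therefore
$Q_c^{\tau}(x) \ge J(x^{\tau}) + \| \dot{\xi} \|_2^2 = Q_c^{\tau}(x^{\tau}) + \| \dot{\xi} \|_2^2$. It remains to note
that $x^{\tau}$ itself crosses at $\tau$.

\textbf{Part 3.} Let $\| \dot{\xi} \|_{\infty} \le \varepsilon < \min\{ 1/c_{\tau}, 3(1 - \tau) \}$. Then
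$\dot{x}_1 \ge 1/2$ and $x_1(0) < 0 < x_1(1)$, so $x_1$ vanishes at some $t$ with $|t - \tau| \le 2 |\eta_1|$. Since
$x_2^{\tau} = - |x_1^{\tau}|$,
\[
  \Xi(x(t)) = |\xi_1(t)| - \xi_2(t) \ge |\eta_1| - \eta_2 - 4 \varepsilon |\eta_1|.
\]
Adding the inequality $c \varphi(x) \ge c_{\tau} \Xi(x(t))$ to \eqref{eq:CostExpansion} gives
$\Phi_c(x) \ge \Phi_c(x^{\tau}) + \| \dot{\xi} \|_2^2$. A convex majorant that agrees with $\Phi_c$ at $x^{\tau}$ then
has a local minimum there, and hence a global one.

\textbf{Part 4.} Let $\widehat{x}$ move straight to $(0, -\delta)$ with speed $30$, arriving at time $\tau'$, and then
continue with velocity $v$. It crosses at $\tau'$, $\varphi(\widehat{x}) = \delta$, and
$Q_c^{\tau'}(\widehat{x}) = J(\widehat{x}) + c \delta$. For the trajectory $\widehat{x} + \xi$ of any process put
$\eta = \xi(\tau')$. The set reachable at time $\tau'$ is a disc with outer normal $(1, 1 - \delta)$ at
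$(0, -\delta)$. Hence $\eta_2 \le \frac{3}{2} |\eta_1|$, which implies $2|\eta_1| - \eta_2 \ge |\eta| / 5$. Arguing as
in Part~2 and using $|u - v| \le 35$ we get
\[
  Q_c^{\tau'}(\widehat{x} + \xi) - Q_c^{\tau'}(\widehat{x})
  \ge - 70 |\eta| + \| \dot{\xi} \|_2^2 + c |\eta| / 5 \ge \| \dot{\xi} \|_2^2. \qedhere
\]
\end{proof}

\begin{remark} \label{rmrk:Jamming}
(i) Each $x^{\tau}$ satisfies conditions 1--3 of Definition~\ref{def:Extremal}, with $\psi = 2(u - v)$ and a single atom
of mass $c_{\tau}$ at $\tau$. Its Hamiltonian $\langle \psi, u \rangle - |u - v|^2 = |u|^2 - 18$ equals
$2/\tau^2 - 18$ before $\tau$ and $0$ afterwards. For $\tau < 1$, condition 4 singles out $\tau = 1/3$.

(ii) The $L_1$ penalty term, which is the default in \cite{Dolgopolik}, is not exact for $(\mathcal{W})$. Indeed, adding
$(0, - s \min\{ t/\tau, 1 \})$ to $x^{\tau}$ lowers $J$ by an amount of order $s$, while the penalty is $O(c s^2)$.
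Moreover, by weak compactness and statement~2, the optimal value of the $L_1$ subproblem at $x^{\tau}$, $\tau < 1$,
tends to $J(x^{\tau})$ as $c \to \infty$. So these trajectories are $\varepsilon$-critical for every $\varepsilon > 0$
in the sense of Definition~2 in \cite{Dolgopolik}.
\end{remark}

\section{Exact penalty DCA with a change of time}
\label{sect:Method}

Let physical time run at a rate $\sigma(t)$ relative to the time of the current process. The system then takes the form
$\dot{y} = F(y) w$ with $w \in \sigma U$, and the state constraint is unchanged. Accordingly, let $\mathcal{Z}$ be the
set of all $Z = (y, w, \sigma) \in W^{1, \infty} \times L^{\infty} \times L^{\infty}$ such that
\[
  y(0) = x^0, \quad \tfrac{1}{2} \le \sigma(t) \le 2, \quad w(t) \in \sigma(t) U \enspace \text{a.e.}, \quad
  \int_0^T \sigma \, dt \ge T.
\]
This set is convex because $U$ is convex. The total time may exceed $T$. The excess will be cut off and charged to the
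cost.

Fix a process $(x, u)$. A \emph{collection of subgradients} $V$ at this process consists of a vector
$\eta \in \partial h(x(T))$, vectors $z(t) \in \partial q(x(t))$ for all $t$, and measurable functions
$V_i(t) \in \partial_x H_i(x(t), u(t))$ and $W_i(t) \in \partial_x G_i(x(t), u(t))$. For $Z \in \mathcal{Z}$ put
$r = \dot{y} - F(x)(w - u)$. Following \cite{Dolgopolik}, we convexify the defect in the dynamics from both sides:
\begin{align*}
  d_i^+ &= r_i + H_i(y, u) - G_i(x, u) - \langle W_i, y - x \rangle,
  \\
  d_i^- &= - r_i + G_i(y, u) - H_i(x, u) - \langle V_i, y - x \rangle.
\end{align*}
The subgradient inequality gives $\max\{ d_i^+, d_i^- \} \ge |r_i - (F(y) u)_i|$. With $\Lambda = L^3 e^{2LT}$ define
\[
  E(t) = \Lambda \int_0^t \sum_{i = 1}^n \max\{ d_i^+, d_i^- \} \, ds + \Lambda \| w - u \|_1^2, \quad
  R = E(T) + \Lambda \int_0^T (\sigma - 1) \, dt.
\]
These quantities bound the error made by treating $y$ as a true trajectory. The models of the cost and the state
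constraint are
\begin{align*}
  \omega(Z) &= g(y(T)) - h(x(T)) - \langle \eta, y(T) - x(T) \rangle + R,
  \\
  \Gamma(Z) &= \sup_{t \in [0, T]} \Big( p(y(t)) - q(x(t)) - \langle z(t), y(t) - x(t) \rangle + E(t) \Big).
\end{align*}
The subproblem consists in minimising over $\mathcal{Z}$ the convex function
\[
  Q_c(Z) = \omega(Z) + c \Big( \max\{ 0, \Gamma(Z) \} + |A y(T) - b| + |A| R \Big).
\]
At $Z^0 = (x, u, 1)$ one has $Q_c(Z^0) = \Phi_c(x)$. We call
\[
  \chi_c(x, u, V) = \Phi_c(x) - \inf_{\mathcal{Z}} Q_c \ge 0
\]
the \emph{optimality gap} of the subproblem.

Every $Z \in \mathcal{Z}$ \emph{generates} a process $(x^+, u^+)$ as follows. The function
$\theta(t) = \int_0^t \sigma \, ds$ is a bi-Lipschitz map of $[0, T]$ onto $[0, \theta(T)] \supseteq [0, T]$. Put
$u^+ = (w / \sigma) \circ \theta^{-1}$, integrate the system with this control, and restrict the result to $[0, T]$.

\begin{pattern} \label{alg:Main}
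Choose a process $(x_0, u_0)$, a number $c_0 > 0$, positive tolerances $\varepsilon_k \to 0$, and tolerances
$\nu_k \ge 0$ with $\sum_k \nu_k < \infty$. For $k = 0, 1, \ldots$ perform the following steps.

\textbf{Step 1.} Choose any collection of subgradients $V^k$ at $(x_k, u_k)$. Find an $\varepsilon_k$-optimal solution
$Z_k$ of the subproblem with $c = c_k$ such that $\Delta_k := \Phi_{c_k}(x_k) - Q_{c_k}(Z_k) \ge 0$.

\textbf{Step 2.} Let $(x_{k + 1}, u_{k + 1})$ be the process generated by $Z_k$, or any other process with
$\Phi_{c_k}(x_{k + 1}) \le Q_{c_k}(Z_k) + \nu_k$.

\textbf{Step 3.} If $\Delta_k + \varepsilon_k < \varphi(x_k)$, put $c_{k + 1} = 2 c_k$. Otherwise put
$c_{k + 1} = c_k$.
\end{pattern}

\begin{remark}
On a grid, $\sigma$ is just the vector of relative step lengths. Step~2 leaves room for a nonmonotone line search such
as the one in \cite{Dolgopolik}. Step~3 compares the predicted decrease with the infeasibility, in the spirit of
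\cite{MaynePolak,PytlakVinter}, and needs no second subproblem.
\end{remark}

\section{Correctness of the method}
\label{sect:Correctness}

The function $Q_c$ majorises the penalty function only after the change of time. This is why statement~3 of
Theorem~\ref{thrm:Jamming} does not apply to it.

\begin{proposition} \label{prp:Majorant}
The process generated by any $Z \in \mathcal{Z}$ satisfies $\Phi_c(x^+) \le Q_c(Z)$. Consequently
$\inf_{\mathcal{Z}} Q_c \ge f_*$, and all steps of Algorithmic Pattern~\ref{alg:Main} are well defined.
\end{proposition}

\begin{proof}
Consider $x^+$ on $[0, \theta(T)]$ and put $X = x^+ \circ \theta$, so that $\dot{X} = F(X) w$. From
$\dot{X} - \dot{x} = (F(X) - F(x)) u + F(X)(w - u)$ and Gr\"onwall's inequality we get
\begin{equation} \label{eq:Gronwall}
  \| X - x \|_{\infty} \le L e^{LT} \| w - u \|_1.
\end{equation}
Next,
\[
  \dot{X} - \dot{y} = (F(X) - F(y)) u + (F(X) - F(x))(w - u) + (F(y) u - r).
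\]
Applying Gr\"onwall's inequality again, together with \eqref{eq:Gronwall}, yields
\[
  |X(t) - y(t)| \le e^{LT} \Big( L^2 e^{LT} \| w - u \|_1^2 + \int_0^t \sum_i \max\{ d_i^+, d_i^- \} \, ds \Big)
  \le \frac{E(t)}{L}.
\]
Hence $\Xi(X(t)) \le \Xi(y(t)) + E(t) \le \Gamma(Z)$ for all $t$, and every point of $x^+$ lies on the curve $X$.
Furthermore $|x^+(T) - X(T)| \le L (\theta(T) - T)$, so $|x^+(T) - y(T)| \le R / L$. It follows that
$f(x^+(T)) \le f(y(T)) + R \le \omega(Z)$ and $|A x^+(T) - b| \le |A y(T) - b| + |A| R$. Adding these estimates proves
the inequality.

Since the infimum is finite, an $\varepsilon_k$-optimal solution exists. If its value exceeds $\Phi_{c_k}(x_k)$, it can
be replaced by $Z^0$.
\end{proof}

\section{Convergence analysis}
\label{sect:Convergence}

\subsection{Behaviour of the penalty function}

For a run of the method put $\chi_k = \chi_{c_k}(x_k, u_k, V^k)$ and
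\[
  \overline{\varphi} = \varphi(x_0) + \frac{1}{c_0} \Big( f(x_0(T)) - f_* + \sum_{k = 0}^{\infty} \nu_k \Big).
\]
Note that $\chi_k \le \Delta_k + \varepsilon_k$.

\begin{lemma} \label{lem:Decay}
One has $\varphi(x_k) \le \overline{\varphi}$ for all $k$, and $\sum_k \Delta_k / c_k \le \overline{\varphi}$. In
particular, $\chi_k / c_k \to 0$.
\end{lemma}

\begin{proof}
Let $M_k = (f(x_k(T)) - f_*) / c_k + \varphi(x_k) \ge \varphi(x_k) \ge 0$. Since $c_k$ is nondecreasing, Step~2 gives
\[
  M_{k + 1} \le \frac{\Phi_{c_k}(x_{k + 1}) - f_*}{c_k} \le M_k - \frac{\Delta_k}{c_k} + \frac{\nu_k}{c_0}.
\]
It remains to sum over $k$.
\end{proof}

\subsection{Convergence to extremals}

The subgradients used in the subproblems need not converge strongly, so one cannot pass to the limit in $Q_{c_k}$
directly. We first bound $Q_c$ by a function that does not involve them, and then pass to the limit in the dual
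variables.

\begin{lemma} \label{lem:Limit}
Let $(x_k, u_k)$ be any processes converging to $(x_*, u_*)$, with collections of subgradients $V^k$. Let $c_k > 0$,
$1 / c_k \to \lambda_* < \infty$, and let $\chi_k = \chi_{c_k}(x_k, u_k, V^k)$ satisfy $\chi_k / c_k \to 0$. If
$\lambda_* > 0$, then $(x_*, u_*)$ is a normal extremal. If $\lambda_* = 0$ and $\chi_k < \varphi(x_k)$ for all $k$,
then it is an abnormal extremal.
\end{lemma}

\begin{proof}
In Parts 1 and 2 we fix $k$ and omit it from the notation.

\textbf{Part 1. Removing the subgradients.} Put
\[
  f^{\sharp}(x, \xi) = g(x + \xi) - g(x) + h(x - \xi) - h(x).
\]
Define $\Xi^{\sharp}$ and, entry by entry, $F^{\sharp}$ in the same way. These functions are jointly continuous, are
convex and uniformly Lipschitz continuous in $\xi$, and vanish at $\xi = 0$. The subdifferentials of $f^{\sharp}$,
$\Xi^{\sharp}$ and $(F^{\sharp} u)_i$ in $\xi$ at zero are $Df(x)$, $D\Xi(x)$ and $D_i(x, u)$.

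Let $\xi = y - x$. Every $\eta \in \partial h(x)$ satisfies $- \langle \eta, \xi \rangle \le h(x - \xi) - h(x)$, and
the same holds for the other subgradients. Therefore
\begin{gather*}
  \omega(Z) \le f(x(T)) + f^{\sharp}(x(T), \xi(T)) + R, \quad
  \Gamma(Z) \le \max_t \big( \Xi(x) + \Xi^{\sharp}(x, \xi) + E \big),
  \\
  d^{\pm} \le \pm \big( \dot{\xi} - F(x)(w - u) \big) + F^{\sharp}(x, \mp \xi) u \quad \text{componentwise}.
\end{gather*}

\textbf{Part 2. Approximate multipliers.} Put $\lambda = 1/c$ and $\lambda' = \lambda + |A|$. Let $\mathcal{M}$ be the
set of all $(\beta, \mu, \alpha^+, \alpha^-)$ with $|\beta| \le 1$, $\mu \ge 0$, $\| \mu \| \le 1$, $\alpha^{\pm} \ge 0$
and
\begin{equation} \label{eq:AlphaSum}
  \alpha_i^+(t) + \alpha_i^-(t) = \Lambda \big( \lambda' + \mu((t, T]) \big) \quad \text{for a.e. } t
  \text{ and all } i.
\end{equation}
This set is convex and weak$^*$ compact, since by Fubini's theorem $\mu \mapsto \mu((\cdot, T])$ is weak$^*$ continuous
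as a map into $L^{\infty}$. With $\psi = \alpha^+ - \alpha^-$ define
\begin{align*}
  \mathcal{L}_0 &= \langle \beta, A x(T) - b \rangle + \int \Xi(x) \, d\mu - \varphi(x),
  \\
  \mathcal{L}_1(\xi) &= \lambda f^{\sharp}(x(T), \xi(T)) + \langle \beta, A \xi(T) \rangle
  + \int \Xi^{\sharp}(x, \xi) \, d\mu
  \\
  &\quad + \int_0^T \Big( \langle \psi, \dot{\xi} \rangle + \langle \alpha^+, F^{\sharp}(x, -\xi) u \rangle
  + \langle \alpha^-, F^{\sharp}(x, \xi) u \rangle \Big) dt,
  \\
  \mathcal{L}_2(w, \sigma) &= - \int_0^T \langle \psi, F(x)(w - u) \rangle \, dt
  + \Lambda (\lambda' + \| \mu \|) \| w - u \|_1^2 + \Lambda \lambda' \int_0^T (\sigma - 1) \, dt.
\end{align*}
In the bound for $Q_c / c$ given by Part~1, write the norm as a maximum over $\beta$, and the positive part of the
maximum in $t$ as a maximum over $\mu$. By Fubini's theorem, $\max\{ d_i^+(t), d_i^-(t) \}$ enters
$\lambda' R + \int E \, d\mu$ with the weight on the right-hand side of \eqref{eq:AlphaSum}. Their product is the
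maximum of $\alpha_i^+ d_i^+ + \alpha_i^- d_i^-$ under the constraint \eqref{eq:AlphaSum}. Thus, for all
$Z \in \mathcal{Z}$,
\[
  \max_{\mathcal{M}} \big( \mathcal{L}_0 + \mathcal{L}_1(\xi) + \mathcal{L}_2(w, \sigma) \big)
  \ge \frac{Q_c(Z) - \Phi_c(x)}{c} \ge - \frac{\chi}{c}.
\]
The sum is convex and norm continuous in $Z$, and it is affine and weak$^*$ continuous on the compact set
$\mathcal{M}$. By Sion's minimax theorem \cite{Sion}, the infimum over $\mathcal{Z}$ and the maximum over $\mathcal{M}$
commute, so a single element of $\mathcal{M}$ serves for all $Z$. Since $\mathcal{L}_0 \le 0$ and
$\mathcal{L}_1(0) = \mathcal{L}_2(u, 1) = 0$, this element satisfies
\begin{equation} \label{eq:ThreeIneq}
  \mathcal{L}_0 \ge - \chi / c, \quad \mathcal{L}_1(\xi) \ge - \chi / c, \quad \mathcal{L}_2(w, \sigma) \ge - \chi / c
\end{equation}
for all Lipschitz continuous $\xi$ with $\xi(0) = 0$ and all admissible $(w, \sigma)$.

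\textbf{Part 3. Compactness.} Denote these multipliers by $\beta_k, \mu_k, \alpha_k^{\pm}, \psi_k$. They are uniformly
bounded, so \eqref{eq:ThreeIneq} gives
$\int_0^T \langle \psi_k, \dot{\xi} \rangle \, dt \ge - \chi_k / c_k - C \| \xi \|_{\infty}$ with $C$ independent of
$k$. Replacing $\xi$ by $s \xi$ and letting $s \to \pm \infty$ we obtain
$|\int_0^T \langle \psi_k, \dot{\xi} \rangle \, dt| \le C \| \xi \|_{\infty}$. Hence the functions $\psi_k$ have
representatives of uniformly bounded variation.

By Helly's theorem we may pass to a subsequence along which $\psi_k \to \psi$ a.e., $\beta_k \to \beta$, and
$\mu_k \to \mu$ weakly$^*$. Then $\| \mu_k \| \to \| \mu \|$, and $\mu_k((t, T]) \to \mu((t, T])$ for all but countably
many $t$. By \eqref{eq:AlphaSum}, the functions $\alpha_k^{\pm}$ converge a.e., and so in $L^1$, to some
$\alpha^{\pm} \ge 0$ with $\psi = \alpha^+ - \alpha^-$. In all integrals below, the weakly$^*$ convergent controls $u_k$
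are therefore paired with functions that converge in $L^1$.

\textbf{Part 4. The conditions in the limit.} The first inequality in \eqref{eq:ThreeIneq} becomes
\[
  \langle \beta, A x_*(T) - b \rangle + \int \Xi(x_*) \, d\mu \ge \varphi(x_*).
\]
As $|\beta| \le 1$ and $\| \mu \| \le 1$, this implies condition~1 of Definition~\ref{def:Extremal}.

The second inequality becomes $\mathcal{L}_1(\xi) \ge 0 = \mathcal{L}_1(0)$, where $\mathcal{L}_1$ is now formed with
the limit data. This functional is the sum of a continuous linear functional and of continuous convex functions of
$\xi(T) \in \mathbb{R}^n$, of $\xi \in L^1(\mu)$ and of $\xi \in L^1[0, T]$. So the sum and chain rules for
subdifferentials apply. For a uniformly Lipschitz convex integrand on a finite measure space, the subgradients of the
integral functional on $L^1$ are the measurable selections of the pointwise subdifferential \cite{Rockafellar}. The
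inclusion $0 \in \partial \mathcal{L}_1(0)$ thus yields $\zeta$, $\gamma$ and $a$ as in condition~2 that satisfy
\eqref{eq:WeakAdjoint} with $\lambda = \lambda_*$.

In the third inequality take $\sigma = 1$ and $w = u_k + s \phi (v - u_k)$, where $v \in U$, $s \in (0, 1)$, and $\phi$
is the indicator function of a measurable set. Let $k \to \infty$, divide by $s$ and let $s \to 0$. We obtain
$\int_0^T \phi \langle \psi, F(x_*)(v - u_*) \rangle \, dt \le 0$. Letting $v$ run through a countable dense subset of
$U$ gives condition~3.

Now take $\sigma = 1 + s \phi$ and $w = \sigma u_k$, where $\phi \in L^{\infty}$ has zero mean and $s$ is small and of
either sign. The same passage to the limit gives $\int_0^T \phi \langle \psi, F(x_*) u_* \rangle \, dt = 0$, which
proves condition~4.

\textbf{Part 5. Nontriviality.} There is nothing more to prove if $\lambda_* > 0$. Suppose that $\lambda_* = 0$ and
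$\chi_k < \varphi(x_k)$. Then $\varphi(x_k) > 0$, and the first inequality in \eqref{eq:ThreeIneq} gives
\[
  \max\{ |\beta_k|, \| \mu_k \| \} \, \varphi(x_k) \ge \varphi(x_k) - \chi_k / c_k \ge (1 - 1/c_k) \varphi(x_k).
\]
Hence $\max\{ |\beta|, \| \mu \| \} = 1$.
\end{proof}

\begin{theorem} \label{thrm:Convergence}
Under Assumption~\ref{assumpt:Data}, every sequence generated by Algorithmic Pattern~\ref{alg:Main} has limit points,
and one of the following cases occurs.
\begin{enumerate}
\item The parameter $c_k$ is eventually equal to a constant $c_*$. Then $\varphi(x_k) \to 0$, and every limit point is a
feasible normal extremal. For each $\varepsilon > 0$ the inequality
\[
  \max\{ \chi_k, \varphi(x_k) \} \le \varepsilon + \varepsilon_k
\]
fails for at most $c_* \overline{\varphi} / \varepsilon + \log_2(c_* / c_0)$ indices $k$.

\item The parameter $c_k$ tends to infinity. Then every limit point of the subsequence on which it is doubled is an
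abnormal extremal, possibly an infeasible one.
\end{enumerate}
\end{theorem}

\begin{proof}
Limit points exist by compactness of the set of processes, and $\chi_k / c_k \to 0$ by Lemma~\ref{lem:Decay}.

Suppose that $c_k$ is doubled finitely often, that is, $\log_2(c_* / c_0)$ times. On all other iterations
$\max\{ \chi_k, \varphi(x_k) \} \le \Delta_k + \varepsilon_k$. Since $\sum_k \Delta_k \le c_* \overline{\varphi}$, we
get the bound on the number of indices and the convergence $\varphi(x_k) \to 0$. Limit points are therefore feasible,
and they are normal extremals by Lemma~\ref{lem:Limit}.

Otherwise $c_k \to \infty$, and $\chi_k \le \Delta_k + \varepsilon_k < \varphi(x_k)$ whenever $c_k$ is doubled. The
last assertion of Lemma~\ref{lem:Limit} applies.
\end{proof}

Lemma~\ref{lem:Limit} also gives the converse of Theorem~\ref{thrm:Sufficiency}.

\begin{corollary} \label{crlr:Equivalence}
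Every uniformly stationary process is a normal extremal. For transversal processes the two properties are equivalent.
\end{corollary}

\begin{proof}
Let $(x, u)$ be uniformly stationary with parameter $c$, and fix any $V$. Suppose that $Q_c(Z) = \Phi_c(x) - \delta$ for
some $Z \in \mathcal{Z}$ and $\delta > 0$. Let $(x^s, u^s)$ be generated by $(1 - s) Z^0 + s Z$. By convexity and
Proposition~\ref{prp:Majorant}, $\Phi_c(x^s) \le \Phi_c(x) - s \delta$.

The corresponding $w$, $\sigma$ and $\theta$ differ from $u$, $1$ and the identity by $O(s)$ in the uniform norm. So
\eqref{eq:Gronwall} gives $\| x^s - x \|_{\infty} = O(s)$, and approximation of $u$ by continuous functions gives
$\| u^s - u \|_1 \to 0$ as $s \to 0$. This contradicts uniform stationarity. Hence $\chi_c(x, u, V) = 0$, and
Lemma~\ref{lem:Limit} applies to the constant sequence. The equivalence follows from Theorem~\ref{thrm:Sufficiency}.
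\end{proof}

\subsection{Boundedness of the penalty parameter}

We now exclude the second case of Theorem~\ref{thrm:Convergence} by a pointwise condition on the data.

\begin{assumption} \label{assumpt:Inward}
The terminal state is free and $\Xi(x^0) < 0$. For every $x \in \mathcal{R}$ with
$0 \le \Xi(x) \le \overline{\varphi}$ there is $v \in U$ such that
\begin{equation} \label{eq:Inward}
  \langle \gamma, F(x) v \rangle < 0 \quad \text{for all } \gamma \in D\Xi(x).
\end{equation}
\end{assumption}

\begin{remark}
If \eqref{eq:Inward} can be satisfied wherever $\Xi \ge 0$, the initial process and $c_0$ are arbitrary. If it can be
satisfied wherever $\Xi = 0$, then by compactness and upper semicontinuity of $D\Xi$ the condition holds for all small
$\overline{\varphi}$. It then suffices to start from a feasible process with a large $c_0$.
\end{remark}

The next lemma is a Slater-type condition for the subproblems, uniform over processes and subgradients.

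\begin{lemma} \label{lem:Slater}
Under Assumption~\ref{assumpt:Inward} there are $\kappa > 0$ and $K > 0$ with the following property. For every process
$(x, u)$ with $\varphi(x) \le \overline{\varphi}$ and every collection of subgradients there is $Z \in \mathcal{Z}$ such
that
\[
  \Gamma(Z) \le \varphi(x) - \kappa, \quad \omega(Z) \le f(x(T)) + K.
\]
\end{lemma}

\begin{proof}
\textbf{Part 1. Constants.} The set $\mathcal{R}$ is compact, and $\partial p$ and $\partial q$ are upper semicontinuous
with compact values. Hence there are finitely many open balls $B_j$, controls $v_j \in U$, and
$\delta \in (0, -\Xi(x^0)]$ with two properties. The balls cover
$\{ x \in \mathcal{R} \mid - \delta \le \Xi(x) \le \overline{\varphi} \}$, and
\begin{equation} \label{eq:UniformInward}
  \langle \gamma, F(x) v_j \rangle \le - \delta \quad \text{if } x \in B_j, \enspace
  \gamma \in \partial p(x') - \partial q(x''), \enspace |x' - x| \le \delta, \enspace |x'' - x| \le \delta.
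\end{equation}
Put $\tau = \delta / (2 L^2)$ and choose $N$ so large that
\begin{equation} \label{eq:ChoiceOfN}
  (\delta + 2 L^2) e^{- N \tau} + 2 n \Lambda L^2 / N \le \delta / 2.
\end{equation}
Below $\varepsilon > 0$ is small, and all restrictions on it are independent of the process and the subgradients.

\textbf{Part 2. Insertion of inward motion.} Let $v(t) = v_j$ for the least $j$ with $x(t) \in B_j$. If there is no such
$j$, let $v(t)$ be a fixed element of $U$. Put $\vartheta(t) = \varepsilon N e^{N t}$ and
\[
  \sigma = 1 + \vartheta, \quad w = u + \vartheta v, \quad y = x + \xi, \quad
  \xi(t) = \int_0^t \vartheta \, F(x) v \, ds.
\]
By convexity of $U$ we have $w \in \sigma U$, so $Z = (y, w, \sigma) \in \mathcal{Z}$ for small $\varepsilon$. Moreover
$|\xi(t)| \le L \varepsilon e^{N t} \le \delta / 2$ and $r = \dot{x}$, whence $d_i^{\pm} \le 2 L |\xi|$. Therefore
\begin{equation} \label{eq:ErrorBound}
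  E(t) \le \frac{2 n \Lambda L^2}{N} \varepsilon e^{N t} + \Lambda L^2 e^{2 N T} \varepsilon^2.
\end{equation}
In particular, $\omega(Z) - f(x(T)) \le 2 L |\xi(T)| + R$ is bounded by a constant $K$.

\textbf{Part 3. The constraint.} Denote by $\Gamma_t$ the expression under the supremum in $\Gamma(Z)$. For any
$\gamma \in \partial p(y(t)) - z(t)$, convexity of $p$ gives
\[
  \Gamma_t \le \Xi(x(t)) + \langle \gamma, \xi(t) \rangle + E(t).
\]
If $\Xi(x(t)) \le - \delta / 2$, then $\Gamma_t \le - \delta / 2 + O(\varepsilon) \le - \delta \varepsilon / 4$.

Suppose that $\Xi(x(t)) > - \delta / 2$. Over a time interval of length $\tau$, both $x$ and $\Xi(x)$ change by at most
$\delta / 2$. Since $\Xi(x^0) \le - \delta$, it follows that $t > \tau$. It also follows that for $s \in [t - \tau, t]$
the point $x(s)$ lies in one of the balls, and that $x(t)$ and $y(t)$ are within distance $\delta$ of it. Apply
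\eqref{eq:UniformInward} on $[t - \tau, t]$ and the bound $\langle \gamma, F(x) v \rangle \le 2 L^2$ on
$[0, t - \tau]$. This gives
\[
  \langle \gamma, \xi(t) \rangle \le \varepsilon e^{N t} \big( - \delta + (\delta + 2 L^2) e^{- N \tau} \big).
\]
By \eqref{eq:ChoiceOfN} and \eqref{eq:ErrorBound},
\[
  \Gamma_t \le \varphi(x) - \delta \varepsilon / 2 + \Lambda L^2 e^{2NT} \varepsilon^2
  \le \varphi(x) - \delta \varepsilon / 4.
\]
So one can take $\kappa = \delta \varepsilon / 4$.
\end{proof}

\begin{remark}
In fixed time the inward control must \emph{replace} the current one, so that $w - u = \vartheta (v - u)$. The extra
term $- \langle \gamma, F(x) u \rangle$ has no sign at a corner. Statement~4 of Theorem~\ref{thrm:Jamming} shows that
the analogue of the lemma is then false.
\end{remark}

\begin{theorem} \label{thrm:Bounded}
Let Assumptions~\ref{assumpt:Data} and \ref{assumpt:Inward} hold. Then the penalty parameters of Algorithmic
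Pattern~\ref{alg:Main} satisfy
\[
  c_k \le \max\{ c_0, 2 \overline{c} \}, \quad \text{where} \quad
  \overline{c} = \frac{K + \max\{ \kappa, \overline{\varphi} \}}{\kappa}.
\]
Hence the first case of Theorem~\ref{thrm:Convergence} occurs. Every limit point is a feasible normal extremal, and
every transversal limit point is uniformly stationary and, in particular, d-stationary.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Decay}, Lemma~\ref{lem:Slater} applies to each iterate. Let $Z$ be the point it provides. Put
$s = \varphi(x_k) / \max\{ \kappa, \overline{\varphi} \} \in [0, 1]$ and $Z^s = (1 - s) Z^0 + s Z$. Since
$s \kappa \le \varphi(x_k)$, convexity gives
\[
  \max\{ 0, \Gamma(Z^s) \} \le \varphi(x_k) - s \kappa, \quad \omega(Z^s) \le f(x_k(T)) + s K.
\]
If $c_k \ge \overline{c}$, then $\Delta_k + \varepsilon_k \ge \chi_k \ge s (c_k \kappa - K) \ge \varphi(x_k)$, so $c_k$
is not doubled. The remaining assertions follow from Theorems~\ref{thrm:Convergence} and \ref{thrm:Sufficiency}.
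\end{proof}

\section{Examples}
\label{sect:Examples}

\textbf{The wedge.} Adjoin to $(\mathcal{W})$ the equation $\dot{x}_3 = u_3$, $x_3(0) = 0$, with
$|(u_1, u_2) - v|^2 \le u_3 \le 35^2$, and minimise $x_3(1)$. After the shift from Remark~\ref{rmrk:Reductions} this is
a problem of the form $(\mathcal{P})$. The velocity $(u_1, u_2) = (0, 1)$ satisfies \eqref{eq:Inward} everywhere, so
Theorem~\ref{thrm:Bounded} applies for every initial process and every $c_0$. The trajectories $x^{\tau}$ with
$\tau < 1$ are transversal. Consequently, none of the non-optimal fixed points from Theorem~\ref{thrm:Jamming} is a
limit point of Algorithmic Pattern~\ref{alg:Main}.

The example also shows that transversality cannot be dropped from Theorem~\ref{thrm:Sufficiency}. The trajectory $x^1$
ends at the apex. It is a normal extremal by Remark~\ref{rmrk:Jamming}, but its cost decreases to first order as $\tau$
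decreases.

\textbf{A train with a speed limit.} In the problem from Section~7 of \cite{Dolgopolik}, the position $x_1$ and the
speed $x_2 = \dot{x}_1$ are prescribed at both ends, with $x_2(0) = x_2(T) = 0$. The dynamics and the running cost are
linear in $(1, u, \max\{ 0, u \})$ and have differentiable DC components in $x$, so the relaxed problem has the form
$(\mathcal{P})$. The concave part of the speed limit is given by
\[
  q(x) = \max\{ 7 - 0.3 (x_1 - 90), \, 4, \, 4 + 0.3 (x_1 - 120) \}.
\]
Whenever the constraint is active, $\dot{x}_1 \ge 4$. The corner times therefore form a closed set of isolated points of
$(0, T)$, and \emph{every} feasible process is transversal. Theorem~\ref{thrm:Bounded} does not apply, because the
terminal state is fixed. However, whenever the penalty parameter stays bounded, all limit points are uniformly
stationary by Theorems~\ref{thrm:Sufficiency} and \ref{thrm:Convergence}.

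The runs reported in \cite{Dolgopolik} ended at controls with the same structure, different timing and costs between
$20.5$ and $22.0$, although a cost of about $19.33$ is attainable. This is consistent with the mechanism of
Theorem~\ref{thrm:Jamming}, but we have not verified that it is the cause.

\textbf{A vehicle and a polygon.} Let $\Xi = - q$, where $q$ is the maximum of the affine functions defining the edges
of a convex polygon in the plane of positions. Let the DC components of the other data be differentiable. Suppose that
the position is continuously differentiable with nonzero velocity, as for the Dubins car.

When a feasible trajectory passes a vertex at an interior time, the scalar products of its velocity with the two
adjacent normals cannot be both positive or both negative. They cannot both vanish either, so they differ. Hence every
feasible process that neither starts nor ends at a vertex is transversal, and Corollary~\ref{crlr:Equivalence} applies
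to it.

\section{Conclusions}

At a corner of a state constraint, convexification in fixed time can lose the constancy of the Hamiltonian. Neither
d-stationarity nor local optimality in $W^{1, \infty}$ restores it. For autonomous control-affine DC problems, a change
of time inside the convex subproblem does restore it, and for transversal processes this is all that uniform
stationarity requires. The same device keeps the penalty parameter bounded under the inward pointing condition, when the
terminal state is free and the initial state is strictly feasible.

Our results concern limit points rather than the whole sequence, and they do not guarantee d-stationarity of
non-transversal limits. The constant $\Lambda$ is conservative, and the method has not been tested numerically.
Pointwise conditions for a bounded penalty parameter with terminal or mixed constraints remain to be found.

\end{document}
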